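# Untuned support vector machines for decision boundaries of every smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine (SVM) has no parameter to tune once its kernel is fixed. However, it has remained unclear whether any fixed kernel lets it exploit the full smoothness of a decision boundary. Rough kernels are predicted to saturate, and smooth kernels lead to very small margins. In this work, we construct a kernel for which the hard-margin SVM attains the noiseless minimax rate $n^{-\alpha/(\alpha+d-1)}$ for all Hölder exponents $\alpha\ge1$ simultaneously. In dimension $d\ge5$, the guarantee holds up to logarithmic factors and includes boundaries with corners. A second kernel attains the minimax exponent for smooth boundaries in every dimension $d\ge2$. Both kernels are explicit sums of Gaussians. We also prove that a single Gaussian of fixed width has worst-case risk of exact order $n^{-\alpha/(\alpha+d)}$. Hence, it benefits from arbitrary smoothness but loses one dimension.

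## 1 INTRODUCTION

When two classes meet along a boundary with no gap between them, we ask two things of a classifier: *(i)* it should exploit all the regularity of that boundary, and *(ii)* it should not need to be told how regular the boundary is. For $n$ noiseless examples in dimension $d$ and a boundary of Hölder smoothness $\alpha$, the first requirement means attaining the minimax rate $n^{-\alpha/(\alpha+d-1)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Empirical risk minimization over families of sets or over deep networks attains this rate up to logarithms (Tsybakov, 2004; Kim et al., 2021). These methods solve nonconvex problems and meet the second requirement through an additional selection step.

The hard-margin SVM (Boser et al., 1992) solves one convex quadratic program and involves no selection. Whether it can meet the first requirement is much less clear. For kernels with a cusp of order $\xi\in(0,2)$, such as the Laplace kernel, Paccolat et al. (2021) predict the exponent $(d-1+\xi)/(3d-3+\xi)$ even for a flat boundary. Their analysis excludes the Gaussian kernel, whose reproducing kernel Hilbert space (RKHS) approximates functions of finite smoothness only at a logarithmic rate in the norm (Smale and Zhou, 2003). This leaves two questions. Is the SVM rate-optimal at every smoothness for some fixed kernel? And is the Gaussian such a kernel?

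**Contribution** We answer the first question affirmatively (Theorem 1) and the second negatively, by determining the exact rate of the Gaussian SVM (Theorem 2). Our main tool is a local leave-one-out bound. The dual variables of the SVM distribute its squared RKHS norm over the domain, and we control the errors in each region by the share that the region receives. The bound remains informative when the norm is superpolynomial in $n$.

## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting** Let $\mathcal X=[0,1]^d$ with $d\ge2$. We observe i.i.d. inputs $x_1,\dots,x_n\in\mathcal X$ with labels $y_i=y(x_i)\in\{\pm1\}$. The risk of a function $f$ is $R(f)=\mathbb P[y(x)f(x)\le0]$ for a fresh input $x$. We fix $\alpha\ge1$, an integer $p\ge1$, and a constant $A$ that is sufficiently large in terms of $\alpha$ and $d$.

**Assumption 1.** The inputs have a density bounded by $A$.

**Assumption 2.** We have $y=\varphi(\operatorname{sign}g_1,\dots,\operatorname{sign}g_p)$ for some $\varphi:\{\pm1\}^p\to\{\pm1\}$, where $\operatorname{sign}0=1$. Each $g_s$ satisfies $\|g_s\|_{C^\alpha(\mathcal X)}\le A$ and, for all $\tau>0$ and all closed balls $\mathbb B(c,\rho)$,
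$$\operatorname{vol}\{x\in\mathcal X\cap\mathbb B(c,\rho):|g_s(x)|\le\tau\}\le A\tau\rho^{d-1}.\tag{1}$$

The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constants of the highest ones, with exponent $\alpha-\lceil\alpha\rceil+1$. Condition (1) holds for every boundary fragment $g(x)=x_d-b(x_1,\dots,x_{d-1})$. The function $\varphi$ allows unions and intersections, and thus corners.

We write $\mathcal P_\alpha$ for the class of these piecewise smooth problems and $\mathcal S_\alpha\subseteq\mathcal P_\alpha$ for the smooth problems $y=\operatorname{sign}g_1$. Every learner $f_n$ satisfies the classical bound
$$\sup_{\mathcal S_\alpha}\mathbb E R(f_n)\gtrsim n^{-\alpha/(\alpha+d-1)},\tag{2}$$
whose proof we recall in Appendix C.

**Hard-margin SVM** For a strictly positive definite kernel $k$ with RKHS $H$ and norm $\|\cdot\|$, the SVM returns
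$$\hat f_n=\arg\min\{\|f\|:f\in H,\ y_if(x_i)\ge1\text{ for all }i\le n\}.$$
The inputs are almost surely distinct, so the program is feasible. Its solution is $\hat f_n=\sum_i\lambda_iy_ik(x_i,\cdot)$, where $\lambda_i\ge0$, and $\lambda_i>0$ implies $y_i\hat f_n(x_i)=1$. Consequently,
$$\langle\hat f_n,v\rangle=\sum_i\lambda_iy_iv(x_i)\quad\text{for all }v\in H,\qquad\sum_i\lambda_i=\|\hat f_n\|^2.\tag{3}$$

**Leave-one-out errors** Let $\hat f^{-i}$ be the SVM trained without the $i$th example, and let $\mathcal E=\{i:y_i\hat f^{-i}(x_i)\le0\}$. Exchangeability gives
$$\mathbb E R(\hat f_{n-1})=\mathbb E|\mathcal E|/n.\tag{4}$$

**Notation** We set $L=\log n$. Constants, including those in $\lesssim$, $\asymp$, and $O(\cdot)$, may depend on $d,\alpha,p,A$ and, where they occur, on $\sigma$ and $\varepsilon$. Throughout, $n$ exceeds such a constant.

## 3 MAXIMUM MARGIN WITH A MULTISCALE KERNEL

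We first define the kernel (Section 3.1), then bound the risk of the resulting SVM (Section 3.2), and finally compare it with a single Gaussian (Section 3.3).

### 3.1 The kernel

Let $G_j(z)=\exp(-e^{2j}|z|^2/2)$ be the Gaussian of width $e^{-j}$. We use
$$k_\Psi(x,x')=\sum_{j=0}^\infty e^{-2\Psi(j)}G_j(x-x'),\qquad\Psi(j)=j^3\quad\text{or}\quad\Psi(j)=j\log(1+j).\tag{5}$$
The weights do not depend on $n$, $d$, or the problem.

The choice of $\Psi$ balances two effects. Since $\Psi$ is superlinear, fitting a few awkward examples costs no more norm than moving to a slightly finer scale. Since $\Psi$ does not grow too fast, the SVM cannot make fine-scale errors far from the boundary. We quantify the second effect by
$$\theta(J)=\max\{dl-j:\ j,l\in\{0,\dots,J\},\ 2\Psi(l)\le\Psi(j)+\Psi(J)\}.\tag{6}$$
Taking $j=l=J$ shows $\theta(J)\ge(d-1)J$. Equality corresponds to the number of cells of width $e^{-J}$ along the boundary.

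### 3.2 Theoretical analysis

We begin with a deterministic bound that holds for any kernel.

**Lemma 1** (Local leave-one-out bound). *Every $i\in\mathcal E$ satisfies $\lambda_i\ge1/k(x_i,x_i)$. Moreover, let $Q\subseteq\mathcal X$, and let $V$ be a finite-dimensional space such that every $u\in H$ has some $v\in V$ with $\sup_Q|u-v|\le\delta\|u\|$. If $F\subseteq\{i\in\mathcal E:x_i\in Q\}$ satisfies*
$$2\delta\sum_{i\in F}\lambda_i\le\min_{i\in F}\sqrt{\lambda_i},\tag{7}$$
*then $|F|\le25\dim V$.*

*Proof.* (Idea) Removing a leave-one-out error changes the solution by a function that, weighted by the dual variables, is concentrated on the removed point. A low-dimensional space can approximate only a few such functions. The details are in Appendix B.1. ∎

Next, we apply Lemma 1 at every scale and location.

**Lemma 2** (From norm to errors). *Let Assumption 2 hold and $k=k_\Psi$. If an integer $0\le J\le2L$ satisfies $\log\|\hat f_n\|+(3d+3)L\le\Psi(J)$, then $|\mathcal E|\lesssim L^{3d+6}e^{\theta(J)}$.*

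*Proof.* (Idea) Testing (3) with smoothed labels shows that large dual variables occur only near the boundary. Errors with small dual variables may occur anywhere, but we can count them on coarse cells. The details are in Appendix B.2. ∎

It remains to bound the norm.

**Lemma 3** (Norm of the SVM). *Let $k=k_\Psi$, $\varepsilon\in[0,1/2]$, $r=n^{-(1+\varepsilon)/(\alpha+d-1)}$, and $j_0=\lceil\log(L^2/r)\rceil$. With probability $1-O(1/n)$,*
$$\log\|\hat f_n\|\le\Psi(j_0)+\begin{cases}O(L^2)&\text{on }\mathcal P_\alpha,\text{ if }\varepsilon=0,\\ O(L)&\text{on }\mathcal S_\alpha,\text{ if }\varepsilon>0.\end{cases}$$

*Proof.* (Idea) In a ball of radius $r$, Taylor polynomials of the $g_s$ determine all but a few labels. We correct those few algebraically and combine the local polynomials with Gaussian windows. The details are in Appendix B.3. ∎

Together, the lemmas yield our main result.

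**Theorem 1** (Adaptation to every smoothness). *The following hold for every $\alpha\ge1$.*

*(a) If $d\ge5$ and $\Psi(j)=j^3$, the SVM with kernel $k_\Psi$ satisfies*
$$\sup_{\mathcal P_\alpha}\mathbb E R(\hat f_n)\lesssim(\log n)^{5d+4}\,n^{-\alpha/(\alpha+d-1)}.$$

*(b) If $d\ge2$ and $\Psi(j)=j\log(1+j)$, then for every $\varepsilon>0$,*
$$\sup_{\mathcal S_\alpha}\mathbb E R(\hat f_n)\lesssim n^{-\alpha/(\alpha+d-1)+\varepsilon}.$$

*Proof.* (Idea) Lemma 3 lets us apply Lemma 2 with $J$ close to $j_0$, and $\theta(J)$ is close to $(d-1)J$. The details are in Appendix B.4. ∎

By (2), no learner has a better exponent. In particular, for $d\ge5$, the first kernel learns every fixed polytope at rate $n^{-1+o(1)}$.

### 3.3 A single Gaussian

The finer scales in (5) are needed.

**Theorem 2** (Exact rate of the Gaussian SVM). *Let $k(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ with any fixed $\sigma>0$. For all $d\ge2$ and $\alpha\ge1$,*
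$$\sup_{\mathcal S_\alpha}\mathbb E R(\hat f_n)\asymp n^{-\alpha/(\alpha+d)}.$$

*Proof.* (Idea) A polynomial of degree $D$ misclassifies $O(nD^{-\alpha})$ examples, and a factor of degree $O(D)$ can flip the sign at $D^d$ of them. Hence, the SVM behaves like a polynomial of degree $D\asymp n^{1/(\alpha+d)}$. This bounds its leave-one-out errors, but it also prevents it from following a boundary that oscillates much more than $D$ times. The details are in Appendix B.5. ∎

## 4 RELATED WORK

The closest work is that of Paccolat et al. (2021), who study the hard-margin SVM on noiseless problems without a gap through scaling arguments and experiments. They treat kernels with a cusp. We treat smooth kernels, including the Gaussian case that they exclude.

Rigorous rates for Gaussian SVMs, such as those of Steinwart and Scovel (2007) and Hamm and Steinwart (2021), tune both the width and the regularization. Their classification rates depend on the mass and noise near the boundary and do not improve with $\alpha$. Lai et al. (2024) obtain optimal rates for tuned kernel classifiers under smoothness of the regression function, which is discontinuous in our setting. For neural networks, Kim et al. (2021) treat piecewise smooth boundaries, and Petersen and Voigtlaender (2021) treat noiseless problems with Barron boundaries. Imaizumi and Fukumizu (2019) show that networks can outperform linear methods in piecewise smooth regression. Theorem 1(a) shows that, for $d\ge5$, no learner has a polynomial advantage over the SVM on $\mathcal P_\alpha$.

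Leave-one-out analysis of the SVM goes back to Vapnik and Chervonenkis (1974). It was refined by the span bound of Vapnik and Chapelle (2000) and revisited by Raginsky and Recht (2026). The first step in the proof of Lemma 1 is a variational argument of this kind. Sharp high-probability bounds are known in terms of the dimension (Bousquet et al., 2020) and the margin (Hanneke and Kontorovich, 2026). Neither yields our rates, since the dimension is infinite and our norm bounds are superpolynomial.

Several further ingredients are known. Kernels that sum over scales appear in Opfer (2006), and Belkin (2018) uses approximation theory to limit the capacity of smooth kernels. Our treatment of corners is the construction of Beigel et al. (1995), based on Newman (1964) and used for learning with a margin by Klivans and Servedio (2008). Multiplying by a polynomial that vanishes at the mistakes is the error-locator idea from algebraic decoding.

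## 5 LIMITATIONS

Our results concern noiseless labels, expected risk, and the exact SVM without offset. They are asymptotic: the constants depend on $d$, and the logarithmic factor is large. We do not address the numerical conditioning of the program. For $d\le4$, we obtain only the exponent and only for smooth boundaries. That restriction comes from (6), and we do not know whether it is necessary. Finally, the lower bound in Theorem 2 is a worst-case statement, with a boundary that depends on $n$.

## 6 CONCLUSIONS

We showed that a hard-margin SVM with a fixed kernel can attain the minimax exponent for every boundary smoothness $\alpha\ge1$, and that the Gaussian kernel misses it by exactly one dimension. Both upper bounds follow from counting leave-one-out errors through the dual variables. Open directions include removing the logarithmic factors and treating corners in low dimensions.

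# Appendix

## A FACTS ON GAUSSIAN KERNELS AND POLYNOMIALS

**Gaussian RKHS** For any center $c\in\mathbb R^d$, the RKHS of the Gaussian kernel of width $\sigma$ consists of the functions
$$f(x)=e^{-|x-c|^2/(2\sigma^2)}\sum_\beta a_\beta(x-c)^\beta,\qquad\|f\|_\sigma^2=\sum_\beta\beta!\,\sigma^{2|\beta|}a_\beta^2<\infty$$
(Steinwart et al., 2006). Let $f^{[m]}$ retain the terms with $|\beta|<m$. These truncations lie in a space of dimension at most $m^d$. The Cauchy–Schwarz inequality and $\sum_{b\ge m}t^b/b!\le e^tt^m/m!$ give
$$|f(x)-f^{[m]}(x)|\le\|f\|_\sigma\frac{(|x-c|/\sigma)^m}{\sqrt{m!}},\tag{8}$$
$$\Big|\sum_\beta a_\beta z^\beta\Big|\le\|f\|_\sigma\,e^{|z|^2/(2\sigma^2)}\quad\text{for all }z\in\mathbb C^d.\tag{9}$$

For a polynomial $P$, let $|P|_c$ be the sum of the absolute values of its coefficients in powers of $x-c$. This norm is submultiplicative, and $|P(x)|\le|P|_c$ for $x,c\in\mathcal X$. If $\deg P\le m$, then
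$$\big\|e^{-|\cdot-c|^2/(2\sigma^2)}P\big\|_\sigma\le\max\{1,\sigma^2m\}^{m/2}\,|P|_c.\tag{10}$$

**Multiscale RKHS** The RKHS of $k_\Psi$ has the norm (Aronszajn, 1950)
$$\|f\|^2=\min\Big\{\sum_je^{2\Psi(j)}\|f_j\|_{e^{-j}}^2:\ f=\sum_jf_j\Big\}.\tag{11}$$
Both choices in (5) satisfy $\Psi(0)=0$, $\Psi(j)\le j^3$, and $\Psi(j+1)-\Psi(j)\ge\log2$. Hence, $\sum_{j>l}e^{-\Psi(j)}\le e^{-\Psi(l)}$ and $k_\Psi(x,x)\le2$.

For each $j$, we fix a grid $\mathcal G_j\subset\mathcal X$ of $N_j\lesssim e^{jd}$ points such that every point of $\mathcal X$ is within $e^{-j}$ of $\mathcal G_j$.

**Polynomials** For Theorem 2, we use three classical results.

- By Jackson's theorem, if $\|g\|_{C^\alpha}\le A$, then some polynomial of degree at most $m$ is uniformly within $O(m^{-\alpha})$ of $g$ on $\mathcal X$ (Timan, 1963).
- If $\deg P\le m$, then $|P|_0\le6^{dm}\max_{\mathcal X}|P|$. This follows by applying V. A. Markov's inequality in each variable. It bounds the coefficients by those of the Chebyshev polynomial of $[0,1]$, whose absolute values sum to at most $6^m$.
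- If $\deg P\le m$ and $\max_{\mathcal X}|P|=1$, the Remez inequality of Brudnyi and Ganzburg (1973) gives
$$\operatorname{vol}\{x\in\mathcal X:|P(x)|\le\eta\}\le4d\,\eta^{1/m}.\tag{12}$$

## B PROOFS

### B.1 Proof of Lemma 1

Fix $i\in\mathcal E$, and let $u=\hat f_n-\hat f^{-i}$ and $\mu=y_iu(x_i)\ge1$. The function $\hat f^{-i}$ has minimal norm in a convex set that contains $\hat f_n$, so $\langle\hat f^{-i},u\rangle\ge0$. If $j\ne i$ and $\lambda_j>0$, then $y_ju(x_j)=1-y_j\hat f^{-i}(x_j)\le0$. Thus, (3) gives
$$\|u\|^2\le\langle\hat f_n,u\rangle=\lambda_i\mu-\sum_{j\ne i}\lambda_j|u(x_j)|.$$
Dividing by $\mu\ge1$ shows that $u_i=y_iu/\mu$ satisfies
$$u_i(x_i)=1,\qquad\|u_i\|^2+\sum_{j\ne i}\lambda_j|u_i(x_j)|\le\lambda_i.\tag{13}$$
The first claim follows from $1=u_i(x_i)^2\le\|u_i\|^2k(x_i,x_i)$.

For $i\in F$, choose $v_i\in V$ within $\delta\sqrt{\lambda_i}$ of $u_i$ on $Q$. By (7),
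$$\sum_{j\in F}\lambda_j|v_i(x_j)-u_i(x_j)|\le\lambda_i/2.$$
With (13), the vector $w=(\lambda_jv_i(x_j))_{j\in F}$ therefore has $|w_i|\ge\lambda_i/2$ and $\|w\|_2\le\|w\|_1\le5\lambda_i/2$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^F$ onto $\{(\lambda_jv(x_j))_{j\in F}:v\in V\}$. Then $|w_i|=|\langle\Pi e_i,w\rangle|\le\sqrt{\Pi_{ii}}\,\|w\|_2$, so $\Pi_{ii}\ge1/25$. Summing over $F$ gives $|F|/25\le\operatorname{tr}\Pi\le\dim V$. ∎

### B.2 Proof of Lemma 2

Write $B=\|\hat f_n\|$. Since $\log B\le\Psi(J)\le8L^3$, we have $e^{-L^4/2}\le1/B$.

Call $x\in\mathcal X$ *$t$-pure* if $y$ is constant on $\mathcal X\cap\mathbb B(x,t)$. If $x$ is not $t$-pure, then $\min_s|g_s(x)|\lesssim t$, because the $g_s$ are Lipschitz. For $\rho\le1$, the points that are not $t$-pure can therefore be covered by
$$O\big((t+\rho)\rho^{-d}\big)\tag{14}$$
balls of radius $\rho$. Indeed, take a maximal $\rho$-separated subset. The balls of radius $\rho/3$ around its points are disjoint. Their intersections with $\mathcal X$ have volume $\gtrsim\rho^d$ and lie in $\{\min_s|g_s|\lesssim t+\rho\}$, which has volume $O(t+\rho)$ by (1).

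**Step 1: Dual variables away from the boundary** For $0\le j\le J$, let $t_j=L^2e^{-j}$ and
$$v_j=\sum_{c\in\mathcal G_j:\ c\text{ is }t_j\text{-pure}}y(c)\,G_j(\cdot-c).$$
By (11), $\|v_j\|\le N_je^{\Psi(j)}$.

At any $x\in\mathcal X$, the terms with $|x-c|\le t_j$ have sign $y(x)$. Every other term has magnitude at most $e^{-L^4/2}\le1/B$. If $x$ is $2t_j$-pure, its nearest grid point is $t_j$-pure and contributes at least $e^{-1/2}$ in magnitude. Hence,
$$y(x)v_j(x)\ge\tfrac12\mathbf 1\{x\text{ is }2t_j\text{-pure}\}-N_j/B.$$
Using (3) and $N_j\lesssim n^{2d}$, we obtain
$$\sum_{i:\ x_i\text{ is }2t_j\text{-pure}}\lambda_i\le2B\|v_j\|+2N_jB\le n^{3d}Be^{\Psi(j)}.\tag{15}$$

**Step 2: Local approximation** Consider a ball of radius $e^{-l}$ with $0\le l\le J+1$. By (11), any $u\in H$ is a sum $\sum_ju_j$ with $\|u_j\|_{e^{-j}}\le e^{-\Psi(j)}\|u\|$. We drop the terms with $j>l$, which satisfy $|u_j|\le\|u_j\|_{e^{-j}}$. We replace each remaining term by $u_j^{[m]}$, expanded at the center of the ball, with $m=\lceil L^3\rceil$. By (8), the error on the ball is at most
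$$\big(2/\sqrt{m!}+e^{-\Psi(l)}\big)\|u\|\le2e^{-\Psi(l)}\|u\|,$$
since $\Psi(l)=O(L^3)=o(\log m!)$. Thus, Lemma 1 applies on this ball with $\delta=2e^{-\Psi(l)}$ and $\dim V\le(l+1)m^d\lesssim L^{3d+1}$.

**Step 3: Counting** Every $i\in\mathcal E$ has $1/2\le\lambda_i\le B^2$. We can therefore split $\mathcal E$ into $O(L^3)$ classes $\mathcal E_a=\{i\in\mathcal E:a\le\lambda_i<2a\}$ with $1/2\le a\le B^2$. Fix one class.

Let $j\ge0$ be the smallest integer with $a\le n^{3d}Be^{\Psi(j)}$. Then $j\le J$, since $B\le e^{\Psi(J)}$. If $j\ge1$, inequality (15) for $j-1$ shows that no point of the class is $2t_{j-1}$-pure. By (14), the class is covered by
$$O\big((L^2e^{-j}+\rho)\rho^{-d}\big)$$
balls of radius $\rho\le1$. For $j=0$, this follows by covering all of $\mathcal X$.

Let $l\ge0$ be the largest integer with $e^{2\Psi(l)}\le64n^2a$. The hypothesis on $J$ gives
$$e^{2\Psi(l)}\le64n^{3d+2}Be^{\Psi(j)}\le e^{\Psi(J)+\Psi(j)}.$$
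Hence, $l\le J$ and $dl-j\le\theta(J)$.

Take $\rho=e^{-(l+1)}$. On each ball of the cover, Step 2 gives $\delta=2e^{-\Psi(l+1)}\le1/(4n\sqrt a)$. The dual variables of the class sum to at most $2an$, so (7) holds. By Lemma 1, each ball contains $O(L^{3d+1})$ points of the class. Therefore,
$$|\mathcal E_a|\lesssim L^{3d+1}\big(L^2e^{dl-j}+e^{(d-1)l}\big)\lesssim L^{3d+3}e^{\theta(J)}.$$
Summing over the classes completes the proof. ∎

### B.3 Proof of Lemma 3

Since $\alpha\ge1$ and $\varepsilon\le1/2$, we have $r^\alpha\ge n^{-2}$ and $N_{j_0}\le n^2$. For $c\in\mathcal G_{j_0}$, let $T_s$ be the Taylor polynomial of $g_s$ at $c$ of degree $\lceil\alpha\rceil-1$. For a constant $C_1$, we have $|T_s|_c\le C_1$, and $|g_s-T_s|\le C_1r^\alpha$ on $\mathcal X\cap\mathbb B(c,r)$.

Call an input *critical* if $\min_s|g_s(x_i)|\le2C_1r^\alpha$. At every noncritical input in $\mathbb B(c,r)$, the value $T_s/C_1$ has the sign of $g_s$ and magnitude in $[n^{-2},1]$.

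**Step 1: A good event** By Assumption 1 and (1), the number of critical inputs in $\mathbb B(c,r)$ is binomial with mean $\mu\lesssim nr^{\alpha+d-1}=n^{-\varepsilon}$. It is at least $K$ with probability at most $\mu^K/K!$. We choose $K=\lceil L\rceil$ if $\varepsilon=0$ and $K=\lceil3/\varepsilon\rceil$ otherwise, so this probability is $O(n^{-3})$. Moreover, some two inputs are closer than $n^{-2}$ with probability $O(n^{2-2d})$.

Thus, with probability $1-O(1/n)$, each of the $N_{j_0}$ balls contains fewer than $K$ critical inputs, and all inputs are $n^{-2}$-separated. We work on this event.

**Step 2: Noncritical inputs** Fix $c$. We construct a polynomial $S$ with $y_iS(x_i)\ge1$ at all noncritical inputs in $\mathbb B(c,r)$. On $\mathcal S_\alpha$, we take $S=n^2T_1/C_1$, so that $|S|_c\le e^{2L}$.

On $\mathcal P_\alpha$, let $m=\lceil\log_2n^2\rceil$ and
$$U(t)=\prod_{b=0}^m(1+2^bt)^{2p}.$$
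For $t\in[n^{-2},1]$, we have $U(t)\ge1$. Each ratio $|1-2^bt|/(1+2^bt)$ is at most one, and it is at most $1/3$ for an index $b$ with $2^bt\in[1,2]$. Hence, $0\le U(-t)\le9^{-p}U(t)$. Define
$$S=2\sum_{\omega\in\{\pm1\}^p}\varphi(\omega)\prod_{s=1}^pU(\omega_sT_s/C_1).$$
At a noncritical input, the product for the true sign vector is at least one. The remaining products sum to at most $(2/9)^p<1/2$ times that product. Therefore, $y_iS(x_i)\ge1$. Moreover, $\deg S=O(L)$ and $|S|_c\le e^{O(L^2)}$.

**Step 3: Critical inputs** Let $I$ index the critical inputs in $\mathbb B(c,r)$, and let $Z_i(x)=n^4|x-x_i|^2$. Then $Z_i$ vanishes at $x_i$, is at least one at every other input, and has $|Z_i|_c\le4dn^4$. Set
$$P_c=KS\prod_{i\in I}Z_i+\sum_{i\in I}y_i\prod_{i'\in I\setminus\{i\}}Z_{i'}.$$
At $x_i$ with $i\in I$, only the $i$th summand remains, so $y_iP_c(x_i)\ge1$. At a noncritical input in the ball, $yP_c\ge(K-|I|)\prod_{i\in I}Z_i\ge1$.

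Furthermore, $\deg P_c=O(L)$ and $|P_c|_c\le e^W$. Here, $W=O(L^2)$ in the first case of the lemma and $W=O(L)$ in the second.

**Step 4: Combining the balls** Let
$$f=2\sum_{c\in\mathcal G_{j_0}}P_c\,G_{j_0}(\cdot-c).$$
At an input $x_i$, all summands with $|x_i-c|\le r$ have sign $y_i$, and the nearest one has magnitude at least $e^{-1/2}$. Since $e^{j_0}r\ge L^2$, the other summands have total magnitude at most $n^2e^{W-L^4/2}\le1/10$. Thus, $y_if(x_i)\ge2(e^{-1/2}-1/10)\ge1$, and $f$ is feasible.

Finally, $e^{-2j_0}\deg P_c\le1$, so (10) and (11) give $\|\hat f_n\|\le\|f\|\le2n^2e^{W+\Psi(j_0)}$. ∎

### B.4 Proof of Theorem 1

In Lemma 3, we have $j_0\asymp L$ and $j_0\le3L/4+O(\log L)$. Hence, both choices of $J$ below satisfy $J\le2L$. The exceptional event of that lemma contributes $O(1/n)$ to (4).

**Part (a)** Take $\varepsilon=0$. Since $\Psi(j_0+b)-\Psi(j_0)\ge3bj_0^2\gtrsim bL^2$, Lemma 2 applies with $J=j_0+O(1)$.

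Every pair $(j,l)$ in (6) satisfies
$$dl-j\le d\Big(\frac{j^3+J^3}2\Big)^{1/3}-j.$$
The right-hand side is convex in $j\in[0,J]$, with endpoint values $2^{-1/3}dJ$ and $(d-1)J$. For $d\ge5$, we have $2^{-1/3}<4/5\le1-1/d$, and hence $\theta(J)=(d-1)J$. Lemma 2 yields
$$|\mathcal E|\lesssim L^{3d+6}(L^2/r)^{d-1}=L^{5d+4}\,n^{(d-1)/(\alpha+d-1)}.$$
The claim follows from (4).

**Part (b)** We may assume $\varepsilon\le1/2$. Since $\Psi(j_0+b)-\Psi(j_0)\ge b\log(1+j_0)$, Lemma 2 applies with $J=j_0+O(L/\log L)$.

Consider a pair $(j,l)$ in (6). If $l\ge J/2$, then
$$2l\log(1+J/2)\le2\Psi(l)\le(j+J)\log(1+J),$$
so $l\le(j+J)/2+O(J/\log J)$. This conclusion is immediate if $l<J/2$. As $d\ge2$ and $j\le J$, we obtain
$$dl-j\le(d/2-1)j+dJ/2+o(J)\le(d-1)J+o(J).$$
Therefore, $|\mathcal E|\le n^{(1+\varepsilon)(d-1)/(\alpha+d-1)+o(1)}$. Since $(d-1)/(\alpha+d-1)<1$, the claim follows from (4). ∎

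### B.5 Proof of Theorem 2

Let $D=\lceil n^{1/(\alpha+d)}\rceil$, so that $\log D\asymp L$.

**Step 1: The norm** We show that, uniformly over $\mathcal S_\alpha$,
$$\log\|\hat f_n\|\le O(DL)\quad\text{with probability }1-O(1/n).\tag{16}$$

Let $q$ be a polynomial of degree at most $D$ that is within $O(D^{-\alpha})$ of $g_1$. Call $x$ *bad* if $y(x)q(x)\le0$, and *good* otherwise. Bad points satisfy $|g_1(x)|\lesssim D^{-\alpha}$, so they have probability $O(D^{-\alpha})\le1/2$. In particular, $q\ne0$, and we rescale it so that $\max_{\mathcal X}|q|=1$. Since $nD^{-\alpha}\le D^d$, a Chernoff bound shows that there are $O(D^d)$ bad inputs with probability $1-O(1/n)$.

On this event, condition on the indices and positions of the bad inputs. For a sufficiently large integer constant $C_2$, the space of polynomials of degree at most $C_2D$ has dimension greater than the number of bad inputs. It thus contains a polynomial $Z$ with $\max_{\mathcal X}|Z|=1$ that vanishes at all of them.

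Conditionally, the good inputs are independent with density at most $2A$. Set $\eta=n^{-2C_2D}$. By (12) and a union bound, $|Z|\ge\eta$ at all good inputs with probability $1-O(1/n)$. Likewise, without conditioning, $|q|\ge\eta$ at all inputs with probability $1-O(1/n)$.

On these events,
$$P=\eta^{-3}\,q\,(2Z^2-\eta^2)$$
satisfies $y_iP(x_i)\ge1$ at both good and bad inputs. It has degree $O(D)$ and $\max_{\mathcal X}|P|\le2\eta^{-3}$, so $|P|_0\le e^{O(DL)}$. The function $e^{(d-|x|^2)/(2\sigma^2)}P(x)$ is feasible, and (10) gives (16).

**Step 2: Upper bound** On the event (16), we apply Lemma 1 with $Q=\mathcal X$ and $F=\mathcal E$. Let $V$ be the space of truncations in (8) with $c=0$ and $m=C_3D$, so that $\delta=(\sqrt d/\sigma)^m/\sqrt{m!}$. Since $\log D\asymp L$, a sufficiently large integer constant $C_3$ ensures $2\delta\|\hat f_n\|^2\le1$.

Every $i\in\mathcal E$ has $\lambda_i\ge1$, so (7) holds by (3). Hence, $|\mathcal E|\le25m^d$, and (4) gives
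$$\mathbb E R(\hat f_{n-1})\lesssim D^d/n\asymp n^{-\alpha/(\alpha+d)}.$$

**Step 3: Zeros along segments** Assume (16), and let $x^*$ be any input and $z\in\mathcal X$. The function $\Phi(x)=e^{|x|^2/(2\sigma^2)}\hat f_n(x)$ extends to an entire function that is bounded as in (9). Thus, $h(t)=\Phi(x^*+t(z-x^*))$ satisfies $|h(0)|\ge1$ and $\log|h(t)|\le O(DL)$ for complex $|t|\le\sqrt D$. By Jensen's formula, the number of zeros of $h$ in $[0,1]$ is at most
$$\frac{O(DL)}{\log\sqrt D}\le C_4D.$$
The integer constant $C_4$ is uniform over $\mathcal S_\alpha$.

**Step 4: Lower bound** In this step, subscripts denote coordinates. Let $M=4C_4D$ and $w=M^{-\alpha}/4$. Take uniform inputs and
$$g_1(x)=x_d-\tfrac12-2w\sin(2\pi Mx_1).$$
The $C^\alpha$ norm of $g_1$ is bounded independently of $M$, so this problem lies in $\mathcal S_\alpha$. In the slab $\Sigma=\{x\in\mathcal X:|x_d-1/2|\le w\}$, the label is $-1$ where the sine exceeds $1/2$ and $+1$ where it is below $-1/2$. Each case occupies one third of every period.

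Since $nw\to\infty$, with probability tending to one, (16) holds and some input $x^*\in\Sigma$ has $x_1^*\le1/4$. For each $z\in\Sigma$ with $z_1=1$, the segment from $x^*$ to $z$ stays in $\Sigma$ and crosses $M/2$ full periods in $\{x_1\ge1/2\}$. By Step 3, $\hat f_n$ has at most $M/4$ zeros on this segment. It therefore has constant sign in the interior of at least $M/4$ of these periods. Consequently, it errs on a part of the segment whose first coordinates form a subset of $[1/2,1]$ of measure at least $1/12$.

The endpoints $z$ form a set of $(d-1)$-dimensional volume $2w$. For a fixed first coordinate in $[1/2,1]$, the map from $z$ to the corresponding point of the segment is a dilation with ratio at least $1/4$. Fubini's theorem gives
$$R(\hat f_n)\ge\frac{2w\cdot4^{1-d}}{12}\gtrsim D^{-\alpha}\asymp n^{-\alpha/(\alpha+d)}.$$
Taking expectations completes the proof. ∎

## C THE MINIMAX LOWER BOUND (2)

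We recall the standard argument. Take uniform inputs, let $1/r=\lceil n^{1/(\alpha+d-1)}\rceil$, and split $[0,1]^{d-1}$ into $r^{1-d}$ cubes of side $r$ with lower corners $c$. Fix a nonzero smooth function $0\le\psi\le1/2$ supported in $(0,1)^{d-1}$. For independent fair bits $\omega_c\in\{0,1\}$, write $x=(x',x_d)$ and set
$$g_1(x)=x_d-\tfrac12-\sum_c\omega_c\,r^\alpha\,\psi\big((x'-c)/r\big).$$
All these problems lie in $\mathcal S_\alpha$.

Each bit determines the labels on one region and affects no other label. The regions are disjoint, and each has volume $r^{\alpha+d-1}\int\psi$, which is of order $1/n$ and at most $1/(2n)$. A given region thus contains no input with probability at least $1/2$. In that case, its bit is independent of the data, and any learner errs on at least half of the region in expectation. Summing over the regions gives an average risk $\gtrsim r^{1-d}/n\asymp n^{-\alpha/(\alpha+d-1)}$. ∎
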